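# The minimum number of pair switches for robust rerandomization with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rerandomization algorithms repair a completely randomized assignment by exchanging treated and control units. A repair with very few exchanges must rely on special units, and it can then inflate the error of the difference-in-means estimator. We ask how many exchanges any algorithm needs if its mean squared error must be at most $L>1$ times that of complete randomization, for all potential outcomes. We find the asymptotic minimum for $n$ units in two equal groups and $p$ Gaussian covariates, when $p\to\infty$, $p=n^{o(1)}$, and the Mahalanobis threshold satisfies $n^{-o(1)}\le a=o(p)$. It is $\sqrt n/4$ times the value of a one-dimensional moment problem. If $p=o(\log n)$, the minimum is $\Psi(L)\sqrt n$ and does not depend on $p$. Here $\Psi(L)=1/4$ for $L\ge2$, $\Psi(L)=(L-1)^{-1/4}/4$ for $17/16\le L\le2$, and $\Psi(L)\sim(2\pi)^{-1}\log\{1/(L-1)\}$ as $L\downarrow1$. In this regime, an optimal repair with $L<17/16$ must make a positive fraction of its moves against the balance. If $p/\log n\to\infty$, the minimum is $\frac14(np/\log n)^{1/2}$ for every $L>1$. The upper bounds come from one round of independent moves weighted by Mehler kernels, and they also hold for fixed $p$.

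## 1. Introduction

Covariate balance makes a randomized experiment more precise when the covariates predict the outcome. Rerandomization obtains it by using only assignments whose Mahalanobis distance is below a threshold (Morgan and Rubin, 2012; Li et al., 2018). Because rejection sampling is slow, several algorithms draw one complete randomization and improve it by exchanging a treated unit with a control unit. They include greedy pair-switching (Krieger et al., 2019), pair-switching rerandomization (PSRR; Zhu and Liu, 2023), and the methods of Lu et al. (2023, 2026).

Balance has to be weighed against robustness. The worst-case error of a design is governed by the largest eigenvalue $L_n$ of its assignment covariance matrix (Efron, 1971; Kapelner et al., 2021; Harshaw et al., 2024). In simulations with Gaussian covariates, Zhu and Liu (2023) recorded both $L_n$ and the number of accepted switches. PSRR took 15–20 switches and the greedy algorithm took 5–7, with a slightly larger $L_n$. This suggests a question about all such algorithms: *what is the smallest number of switches that achieves balance while keeping $L_n\le L$?* The answer is a lower bound on the work of any switching algorithm. It also measures the disruption needed to rebalance an allocation that has already been announced.

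Our first contribution is a switching rule whose cost does not grow with the number of Gaussian covariates, as long as $p=o(\log n)$. The standardized imbalance of a complete randomization has nearly the same distribution as the covariate vector of a single unit. It can therefore be cancelled by moving about $\sqrt n/2$ units that resemble it, and this at most doubles the worst-case variance. Using units that resemble it less closely costs more switches and does less harm.

Our second contribution is a matching lower bound as $p\to\infty$. It covers every procedure, including those that inspect the whole assignment and have unlimited computing time. Together the bounds give the exact trade-off, with its constant, in the range stated in the abstract.

Our third contribution concerns moves that worsen the balance. PSRR allows them in order to escape local optima, and we find a second reason to make them. In the regime $p\to\infty$, $p=o(\log n)$, a scheme that avoids such moves needs at least $(L-1)^{-1/4}\sqrt n/4$ switches. An optimal scheme needs only about $(2\pi)^{-1}\sqrt n\log\{1/(L-1)\}$ when $L$ is near one.

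The closest earlier work gives upper bounds. Krieger et al. (2019) showed that greedy switching makes few enough exchanges to stay close to complete randomization in pairwise measures of randomness. The transportation method of Marton (1986) turns complete randomization into classical rerandomization with $O\{(n\log(1/p_a))^{1/2}\}$ switches, where $p_a$ is the acceptance probability. Under the chi-square approximation to $p_a$, this bound exceeds $\sqrt{np}$ in order when $a=o(p)$. Harshaw et al. (2024) trade balance against $L_n$ without reference to an initial assignment. We know of no earlier lower bound on the number of switches under a constraint on $L_n$.

Two ideas are borrowed from other fields. Imitating the projection onto linear functions by a signed mixture of noise operators is the device of Pisier (1980) in the theory of $K$-convexity. Solving a moment problem through a dual problem for analytic functions is familiar from population recovery (Polyanskiy et al., 2017).

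Section 2 formulates the problem, Section 3 gives the switching rule, and Section 4 determines the minimum number of switches. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Randomized experiments and switching schemes

### 2.1 Framework and notation

There are $n$ units, with $n$ even. Unit $i$ has covariates $X_i\in\mathbb R^p$ and fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. We code treatment as $+1$ and control as $-1$, so that assignments lie in $\Omega=\{s\in\{-1,1\}^n:\sum_is_i=0\}$. With $\widehat\Sigma$ the sample covariance matrix of the covariates, the imbalance and the Mahalanobis distance are
$$
Z(s)=n^{-1/2}\sum_{i=1}^ns_iX_i,\qquad M(s)=Z(s)^\top\widehat\Sigma^{-1}Z(s).
$$
The least number of pair switches leading from $s$ to $s'$ is $d(s,s')=\|s-s'\|_1/4$.

The symbols $P$ and $E$ are conditional on the covariates $X$. The symbols $E_X$, $o_P$ and $O_P$ refer to the randomness of $X$.

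### 2.2 Switching schemes

A *switching scheme* is a joint distribution of $(S,T)$ on $\Omega^2$, possibly depending on $X$, in which $S$ is uniform. Here $S$ is the initial complete randomization and $T$ is the assignment used in the experiment. The scheme is *acceptable* if $M(T)\le a$ almost surely. Its cost and its robustness are
$$
K=E\,d(S,T),\qquad L_n=\lambda_{\max}\{E(TT^\top)\}.
$$
Any algorithm that starts from complete randomization defines a scheme, and its expected number of switches is at least $K$.

The difference-in-means estimator of the average effect $\tau$ satisfies $\widehat\tau-\tau=(2/n)\langle y,T\rangle$, where $y_i=\{Y_i(1)+Y_i(0)\}/2$. Also $E(SS^\top)=\frac n{n-1}(I-\mathbf 1\mathbf 1^\top/n)$. Hence $(n-1)L_n/n$ is the largest ratio, over all potential outcomes, of the mean squared error under the scheme to that under complete randomization.

Replacing $(S,T)$ by $(-S,-T)$ with probability one half changes neither $K$ nor $L_n$, and it makes $\widehat\tau$ unbiased. After this symmetrization, $L_n$ is the metric reported by Zhu and Liu (2023). We study
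$$
K^*(L)=\inf\{K:\ \text{the scheme is acceptable and }L_n\le L\}.
$$

### 2.3 A lower bound for arbitrary covariates

The scale of the problem can be seen without any model for the covariates.

**Proposition 1.** *Let $x_i=\widehat\Sigma^{-1/2}(X_i-\overline X)$. For every acceptable scheme and every $r>0$,*
$$
\frac{4rK}{\sqrt n}\ \ge\ E\sqrt{M(S)}-\sqrt a-(\sqrt2+\sqrt{L_n})\Big(\frac1n\sum_{i:|x_i|>r}|x_i|^2\Big)^{1/2}.
$$

Suppose that $p$ and $a$ are fixed, $\sqrt a<E\chi_p$, and the covariates are i.i.d. with a finite nonsingular covariance matrix. By the central limit theorem, $E\sqrt{M(S)}$ is asymptotically at least $E\chi_p$, and the last term is small for large $r$. Thus a bounded $L_n$ requires order $\sqrt n$ switches.

## 3. Mehler switching

From now on we use the following condition. Since $M$ is affine invariant, $K^*(L)$ has the same distribution for all nondegenerate Gaussian covariates.

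**Condition 1.** The $X_i$ are i.i.d. from $\nu=N(0,I_p)$, $\log p=o(\log n)$, and $n^ca\to\infty$ for every $c>0$.

For $|\rho|<1$, let $\phi_\rho(z,\cdot)$ be the density of $N(\rho z,(1-\rho^2)I_p)$ with respect to $\nu$. Mehler's formula is
$$
\phi_\rho(z,x)=(1-\rho^2)^{-p/2}\exp\Big\{\frac{2\rho\langle z,x\rangle-\rho^2|z|^2-\rho^2|x|^2}{2(1-\rho^2)}\Big\}=\sum_\alpha\rho^{|\alpha|}H_\alpha(z)H_\alpha(x),
$$
where the $H_\alpha$ are the orthonormal Hermite polynomials. For a signed measure $m$ on $[0,1]$, write $\|m\|$ for its total variation and $m_k=\int\rho^k\,m(d\rho)$. If $m$ is supported in $[0,1)$, set
$$
h(z,x)=\frac12\int\{\phi_\rho(z,x)-\phi_{-\rho}(z,x)\}\,m(d\rho).
$$

> **Algorithm 1: Mehler switching**
>
> **Input:** covariates $X$, a signed measure $m$ with $m_1=1$, and $\delta>0$.
>
> 1. Draw $S$ uniformly from $\Omega$ and $\xi$ from $\nu$. Set $g=(1-1/n)^{1/2}Z(S)+n^{-1/2}\xi$.
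> 2. Let $u_i$ be $n^{-1/2}h(g,X_i)$ truncated to $[-n^{-\delta},n^{-\delta}]$.
> 3. Independently move each unit $i$ to the other group with probability $\max(S_iu_i,0)$.
> 4. Restore equal sizes by moving a uniformly chosen subset of the larger group.
>
> **Output:** the resulting assignment $T$.

To see the idea, let $m$ put mass $1/\rho$ at $\rho$. The algorithm moves about $\sqrt n/(4\rho)$ treated units with covariates centered at $\rho Z(S)$, and as many control units with covariates centered at $-\rho Z(S)$. This cancels the imbalance. For an outcome that is a Hermite polynomial of odd degree $k\ge3$, it adds a relative variance of $\rho^{2k-2}\le\rho^4$. Even degrees are unaffected.

The sample has to contain enough units of the required kind. This limits $\rho$ to values below
$$
b_n=(1-n^{-1/p})^{1/2}.
$$

**Theorem 1.** *Assume Condition 1. Fix $\epsilon>0$ and $t\in(1/2,1)$, and let $\delta=(1-t)/4$. Let $m$ be a nonrandom signed measure on $[0,tb_n]$, which may depend on $n$, such that $m_1=1$, $|m_k|\le\epsilon$ for $k=3,5,\dots$, and $\|m\|=n^{o(1)}$.*

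*(i) Under Algorithm 1 there is an event $\mathcal E\subseteq\{M(T)\le a\}$ with $P(\mathcal E)=1-o_P(1)$ such that*
$$
E\{d(S,T)1_{\mathcal E}\}\le\{1+o_P(1)\}\frac{\|m\|\sqrt n}{4},\qquad \lambda_{\max}\{E(TT^\top1_{\mathcal E})\}\le1+\epsilon^2+o_P(1).
$$

*(ii) With probability tending to one, there is an acceptable scheme whose $K$ and $L_n$ satisfy the same two bounds.*

Part (ii) removes the exceptional event by an optimal coupling that costs $o_P(\sqrt n)$ further switches. That last step is an existence argument.

## 4. The minimum number of switches

### 4.1 The exact trade-off

Theorem 1 leads to a moment problem. For $\epsilon>0$ and $0<b\le1$, define
$$
\kappa(\epsilon,b)=\min\big\{\|m\|:\ m\text{ a signed measure on }[0,b],\ m_1=1,\ |m_k|\le\epsilon\text{ for }k=3,5,\dots\big\}.
$$
Our main result is that no scheme does better when there are many covariates.

**Theorem 2.** *Assume Condition 1 and fix $L>1$. Then*
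$$
K^*(L)\le\{1+o_P(1)\}\,\frac{\sqrt n}{4}\,\kappa\big(\sqrt{L-1},\,b_n\big).
$$
*If in addition $p\to\infty$ and $a=o(p)$, then equality holds.*

The condition $a=o(p)$ says that almost all of the initial imbalance is to be removed. It is the regime in which rerandomization attains its full gain in precision (Wang and Li, 2022).

**Proposition 2.** *(i) The minimum defining $\kappa(\epsilon,b)$ is attained, and it equals*
$$
\sup\Big\{q_1-\epsilon\sum_{k\ge3}|q_k|:\ q(c)=\sum_kq_kc^k\text{ an odd polynomial},\ |q|\le1\text{ on }[-b,b]\Big\}.
$$
*(ii) For $0<t\le1$, $\kappa(t^2\epsilon,tb)\le\kappa(\epsilon,b)/t$. Moreover, $\kappa$ is continuous in $b$.*

*(iii) We have $\kappa(\epsilon,b)=1/b$ for $\epsilon\ge b^2$, and $\kappa(\epsilon,b)=\epsilon^{-1/2}$ for $b^2/4\le\epsilon\le b^2$. Also $\kappa(\epsilon,1)=3-4\epsilon$ for $1/7\le\epsilon\le1/4$.*

*(iv) As $\epsilon\downarrow0$, $\kappa(\epsilon,1)\sim(4/\pi)\log(1/\epsilon)$.*

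If $p=o(\log n)$, then $b_n\to1$. If $p/\log n\to\infty$, then $b_n^2\sim(\log n)/p$. Theorem 2 and Proposition 2 therefore give the following.

**Corollary 1.** *Assume Condition 1, $p\to\infty$ and $a=o(p)$, and fix $L>1$.*

*(i) If $p=o(\log n)$, then $K^*(L)/\sqrt n$ converges in probability to $\Psi(L)=\kappa(\sqrt{L-1},1)/4$. We have*
$$
\Psi(L)=\begin{cases}1/4,&L\ge2,\\ (L-1)^{-1/4}/4,&17/16\le L\le2,\\ 3/4-\sqrt{L-1},&50/49\le L\le17/16,\end{cases}
\qquad \Psi(L)\sim\frac1{2\pi}\log\frac1{L-1}\ \text{ as }L\downarrow1.
$$

*(ii) If $p/\log n\to\infty$, then $K^*(L)=\{1+o_P(1)\}\frac14(np/\log n)^{1/2}$.*

In case (i) there is a sharp threshold at $\sqrt n/4$ switches. Below it, $L_n$ cannot remain bounded. At the threshold the worst-case variance doubles, and twice as many switches reduce the excess to 6.25%. In case (ii) the scarcity of suitable units determines the cost, and robustness is free to first order.

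### 4.2 Moves against the balance

Say that unit $i$ is *moved against the balance* if $T_i\ne S_i$ and $S_i\langle X_i,Z(S)\rangle<0$. Moving such a unit alone would increase $|Z|$. Let $K^-$ be the expected number of these units.

**Theorem 3.** *Assume Condition 1, $p\to\infty$ and $a=o(p)$, and fix $L>1$. There is a constant $C_L$ such that, uniformly over acceptable schemes with $L_n\le L$,*
$$
K+C_LK^-\ge\{1-o_P(1)\}\,(L-1)^{-1/4}\,\frac{\sqrt n}4.
$$
*If also $p=o(\log n)$ and $L<17/16$, there is $c>0$ such that any of these schemes with $K=\{1+o_P(1)\}K^*(L)$ has $K^-\ge c\sqrt n$ with probability tending to one.*

The mechanism is visible for $50/49\le L<17/16$. The optimal measure has positive mass at $\rho=1/2$ and negative mass at $\rho=1$. It overcorrects with units that are moderately aligned with the imbalance, and it moves the most aligned units the wrong way. The second group cancels part of the cubic imbalance created by the first.

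## 5. Discussion

We have found the asymptotic trade-off between the number of pair switches and the worst-case error, for equal groups and a slowly growing number of Gaussian covariates. Every switching scheme is a randomized design. Fisher randomization tests therefore remain valid when the reference assignments are generated by the same scheme.

The results are asymptotic, and we have made no numerical study. The dimension-free formula requires $\log n$ to be large relative to $p$, so Algorithm 1 is best regarded as a benchmark. For fixed $p$ and $\sqrt a<E\chi_p$, Proposition 1 and Theorem 2 give the order $\sqrt n$ but not the constant. We have not located PSRR itself relative to the optimal curve.

The construction depends on the imbalance having nearly the same law as the covariates, so other covariate distributions may have different curves. Polynomially growing $p$, tolerances $L$ that approach one with $n$, unequal groups, and sequential enrollment also remain open.

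## Appendix A. Proof of main results

Write $Z=Z(S)$ and $D=S-T$, so that $E\|D\|_1=4K$. By the triangle inequality in $L^2$, for every $y\in\mathbb R^n$ that depends only on $X$,
$$
E\langle y,D\rangle^2\le(\sqrt2+\sqrt{L_n})^2|y|^2.\tag{A1}
$$
A uniform $S$ can be generated by pairing the units at random and tossing a coin in each pair. Hence, for $|w|\le1$, the variable $\langle w,S\rangle$ is sub-Gaussian with variance proxy 2, and
$$
P(|\langle w,S\rangle|>x)\le2e^{-x^2/4},\qquad E\exp(\langle w,S\rangle^2/8)\le\sqrt2.\tag{A2}
$$
We also use Bernoulli's inequality: for $x\in[0,1]$, $(1-x)^\theta\le1-\theta x$ if $0<\theta\le1$, and the reverse holds if $\theta\ge1$.

### A.1 Proof of Proposition 1

We have $\sqrt{M(s)}=|n^{-1/2}\sum_is_ix_i|$. Therefore
$$
\sqrt{M(S)}-\sqrt a\le\frac{r\|D\|_1}{\sqrt n}+\Big|n^{-1/2}\sum_{i:|x_i|>r}D_ix_i\Big|.
$$
Take expectations, and apply (A1) to each coordinate of the last vector. ∎

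### A.2 Proof of Theorem 1

Call a quantity *negligible* if it is $O_P(n^{-c})$ for some $c>0$. A negligible quantity remains so after multiplication by $n^{o(1)}$. Let $A=\|m\|\ge1$ and $B=n^{1/2-\delta}$, and let $h^*$ be $h$ truncated to $[-B,B]$. Put $u(z)=n^{-1/2}(h^*(z,X_i))_{i\le n}$, so that the algorithm uses $u=u(g)$.

Let $\widetilde X_i=(1,X_i^\top)^\top$. Let $\Pi$ be the projection onto the span $\mathcal V\subset\mathbb R^n$ of $\mathbf 1$ and the columns of $X$. The matrix $n^{-1}\sum_i\widetilde X_i\widetilde X_i^\top$ tends to the identity in operator norm. So, with probability tending to one,
$$
|\Pi w|^2\le2\Big|n^{-1/2}\sum_iw_i\widetilde X_i\Big|^2\quad\text{for all }w\in\mathbb R^n.\tag{A3}
$$

**Step 1: the kernel.** As an operator on $L^2(\nu)$, the symmetric kernel $h$ multiplies Hermite polynomials of odd degree $k$ by $m_k$ and annihilates those of even degree. For every $x$,
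$$
\int|h(z,x)|\,\nu(dz)\le A,\qquad\int h^*(z,x)^2\,\nu(dz)\le AB.\tag{A4}
$$

Under the probability measure $\phi_\rho\,d\nu\,d\nu$, the variable $\log\phi_\rho$ is distributed as $-\frac p2\log(1-\rho^2)+\frac\rho2(\chi_p^2-\chi_p'^2)$, with independent chi-squares. This follows on writing the exponent in terms of $z+x$ and $z-x$. Set $\lambda=1/t-1\in(0,1)$. For $|\rho|\le tb_n$, Bernoulli's inequality gives $1-\rho^2\ge n^{-t^2/p}$ and
$$
\iint\phi_\rho^{1+\lambda}\,d\nu\,d\nu=(1-\rho^2)^{-\lambda p/2}(1-\lambda^2\rho^2)^{-p/2}\le n^{t^2\lambda(1+\lambda)/2}=n^{\lambda t/2}.
$$
By Minkowski's inequality,
$$
\iint|h-h^*|\le B^{-\lambda}\iint|h|^{1+\lambda}\le A^{1+\lambda}n^{-\lambda\delta}.
$$

Define the nonrandom set
$$
\mathcal G_0=\Big\{z:\int|h-h^*|(z,x)\,\nu(dx)\le n^{-\lambda\delta/2}\Big\}.
$$
Then $\nu(\mathcal G_0)\to1$. Let $R$ be the operator with kernel $1_{\mathcal G_0}(z)(h-h^*)(z,x)$. The Schur test and (A4) give $\|R\|^2\le An^{-\lambda\delta/2}$.

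**Step 2: sampling the kernel.** We claim that
$$
\int_{\mathcal G_0}\Big|n^{-1/2}\sum_iu_i(z)\widetilde X_i-(0,z^\top)^\top\Big|^2\nu(dz)\ \text{ is negligible},\tag{A5}
$$
$$
\sup_{y\perp\mathcal V,\ |y|=1}\ \int_{\mathcal G_0}\langle y,u(z)\rangle^2\,\nu(dz)\le\epsilon^2+o_P(1).\tag{A6}
$$

In (A5), the sum is the average of the i.i.d. vectors $h^*(z,X_i)\widetilde X_i$. Without truncation their mean would be $(0,z^\top)^\top$. Splitting into variance and squared bias, and using (A4), we bound the $E_X$-expectation of the integral by $(p+1)(AB/n+\|R\|^2)$. Markov's inequality proves (A5).

For (A6), let $\psi_i(z)=1_{\mathcal G_0}(z)\{h^*(z,X_i)-\langle z,X_i\rangle\}$, regarded as an element of $L^2(\nu)$. If $y\perp\mathcal V$, then $1_{\mathcal G_0}\langle y,u\rangle=n^{-1/2}\sum_iy_i\psi_i$. The supremum is thus at most the operator norm of $n^{-1}\sum_i\psi_i\otimes\psi_i$.

The mean of this operator is $QQ^*$, where $Q$ has kernel $1_{\mathcal G_0}(z)\{h^*(z,x)-\langle z,x\rangle\}$. Subtracting $\langle z,x\rangle$ removes the degree-one part of $h$, so $\|Q\|\le\epsilon+\|R\|$. The expected squared Hilbert–Schmidt distance from the mean is at most
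$$
n^{-1}E_X\|\psi_1\|^4\le n^{-1}E_X(2AB+2|X_1|^2)^2\to0.
$$
This proves (A6).

**Step 3: the joint law of $S$ and $g$.** We use a two-copy calculation, as in Diaconis and Freedman (1984) and Hall and Li (1993). Let $\sigma^2=1-1/n$. Given $S$, the density of $g$ with respect to $\nu$ is $\phi_\sigma(Z,\cdot)$. Put
$$
\widetilde\phi(z)=\phi_\sigma(Z,z)-1-\sigma\langle Z,z\rangle,\qquad f=1+E\widetilde\phi,\qquad v=E(S\widetilde\phi).
$$
Since $EZ=0$, the density of $g$ is $f$. If $y\perp\mathcal V$, then $E\langle y,S\rangle=0$ and $E(\langle y,S\rangle Z)=0$. Hence, for every bounded $F$,
$$
E\{\langle y,S\rangle F(g)\}=\int\langle y,v\rangle F\,d\nu.\tag{A7}
$$

Let $S'$ be an independent copy of $S$, and let $\omega=\langle S,S'\rangle/n$. Given $(S,S')$ but not $X$, the vectors $Z(S)$ and $Z(S')$ are standard normal with cross-covariance $\omega I_p$. Mehler's formula then gives
$$
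E_X\int(f-1)^2d\nu=E\,\Gamma(\omega),\qquad E_X\int|v|^2d\nu=E\{n\omega\,\Gamma(\omega)\},
$$
where
$$
\Gamma(\omega)=\sum_{|\alpha|\ge2}(\sigma^2\omega)^{|\alpha|}=(1-\sigma^2\omega)^{-p}-1-p\sigma^2\omega.
$$

If $|\omega|\le n^{-1/4}$, then $|\Gamma(\omega)|\le Cp^2\omega^2$. The complementary event has probability at most $2e^{-\sqrt n/4}$ by (A2), and always $|\Gamma|\le n^p=\exp(n^{o(1)})$. The two expectations are therefore $O(p^2/n)$ and $O(p^2/\sqrt n)$.

Set $\mathcal G=\mathcal G_0\cap\{f\le1+n^{-1/4}\}$ and $\mathcal E_0=\{g\in\mathcal G\}$. Chebyshev's inequality gives $\nu(\mathcal G^c)=o_P(1)$. Thus
$$
P(\mathcal E_0^c)\le\nu(\mathcal G^c)+\|f-1\|_{L^2(\nu)}=o_P(1).
$$

We also need to control sums whose weights depend on $g$. The capacity bound for a Gaussian channel bounds the mutual information by $I(S;g)\le\frac p2\log(1+n\operatorname{tr}\widehat\Sigma/p)$. Apply the Donsker–Varadhan inequality with (A2), as in Russo and Zou (2016). With probability tending to one, every map $w$ with $\sup_z|w(z)|\le1$ satisfies
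$$
E\langle w(g),S\rangle^2\le8I(S;g)+3\le n^{o(1)}.\tag{A8}
$$

**Step 4: the moves.** Let $T^0$ be the assignment after step 3 of the algorithm. Then
$$
E(T_i^0\mid S,g)=S_i-u_i-S_i|u_i|,\qquad\operatorname{var}(T_i^0\mid S,g)\le4n^{-\delta}.
$$
Write $T^0=S-u+e^0$. Conditional independence of the moves and (A8) give, uniformly over unit vectors $y$,
$$
E\langle y,e^0\rangle^2\le n^{-2\delta+o(1)}+4n^{-\delta}.
$$

We have $E|Z-g|^2=O_P(p/n)$ and $f\le2$ on $\mathcal G$. By (A3) and (A5), $E\{|\Pi(S-u)|^21_{\mathcal E_0}\}$ is negligible. Since $\dim\mathcal V\le p+1$, so is $E(|\Pi T^0|^21_{\mathcal E_0})$.

Step 4 of the algorithm moves $N=|\langle\mathbf 1,T^0\rangle|/2$ units, and $N^2/n\le|\Pi T^0|^2$. They form a simple random sample from at least $n/2$ units. Hence $E(\langle y,T-T^0\rangle^2\mid T^0,g)\le16N^2/n$ for every unit vector $y$. It follows that $T=S-u+e$, where
$$
\sup_{|y|=1}E(\langle y,e\rangle^21_{\mathcal E_0})\quad\text{and}\quad E(|\Pi T|^21_{\mathcal E_0})\quad\text{are negligible}.\tag{A9}
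$$

Now $M(T)\le|\Pi T|^2$, and $n^ca\to\infty$ for every $c>0$. So $\mathcal E=\mathcal E_0\cap\{M(T)\le a\}$ has probability $1-o_P(1)$.

For a unit vector $y\perp\mathcal V$, (A7) gives
$$
E\{\langle y,S-u\rangle^21_{\mathcal E_0}\}\le\frac n{n-1}-2\int_{\mathcal G}\langle y,v\rangle\langle y,u\rangle\,d\nu+(1+n^{-1/4})\int_{\mathcal G_0}\langle y,u\rangle^2d\nu.
$$
By (A6), Step 3 and the Cauchy–Schwarz inequality, this is at most $1+\epsilon^2+o_P(1)$, uniformly in $y$. Together with (A9), this proves the eigenvalue bound.

Given $(S,g)$, the expected number of units moved in step 3 is $(\|u\|_1+\langle u,S\rangle)/2$. By (A4),
$$
E(\|u\|_1 1_{\mathcal E_0})\le(1+n^{-1/4})A\sqrt n.
$$
Since $|u|\le n^{1/2-\delta}$, (A8) gives $E|\langle u,S\rangle|=o_P(\sqrt n)$. Also $E(N1_{\mathcal E_0})=o_P(\sqrt n)$. The distance $d(S,T)$ is at most half the total number of moves, which proves part (i).

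**Step 5: removing the exceptional event.** Let $F$ be 1-Lipschitz for $d$. Reveal the $n/2$ treated units of $S$ one at a time. Changing one draw, and transposing the two labels in the later draws, changes $S$ by at most one switch. Each martingale increment of $F(S)$ thus has range at most one, and $\operatorname{var}F(S)\le n/8$.

With $\theta=P(\mathcal E^c)$, the Cauchy–Schwarz inequality gives
$$
|E\{F(S)\mid\mathcal E\}-EF(S)|\le\frac{(\theta n/8)^{1/2}}{1-\theta}=o_P(\sqrt n).
$$
By Kantorovich–Rubinstein duality, a uniform assignment can be coupled to the law of $S$ given $\mathcal E$ at this expected distance. Follow that coupling by the conditional law of $T$ given $S$ and $\mathcal E$. The resulting scheme is acceptable. Its bounds are those of part (i) divided by $1-\theta$, with $o_P(\sqrt n)$ added to the cost. ∎

### A.3 Proof of Proposition 2

*(i)* If $m$ is feasible and $|q|\le1$ on $[-b,b]$, then
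$$
\|m\|\ge\int q\,dm\ge q_1-\epsilon\sum_{k\ge3}|q_k|.
$$
This also holds for odd power series with absolutely summable coefficients. Mass $1/\rho$ at $\rho=\min(b,\sqrt\epsilon)$ is feasible, so the supremum $\kappa'$ is finite.

The sequences $(m_1,m_3,\dots)$ of measures with $\|m\|\le\kappa'$ form a compact convex set in the product topology. So does the box $\{1\}\times[-\epsilon,\epsilon]^{\mathbb N}$. If the two sets were disjoint, a finite linear combination of coordinates would separate them strictly. That would give an odd polynomial with $\kappa'\max_{[0,b]}|q|<q_1-\epsilon\sum_{k\ge3}|q_k|$, contrary to the definition of $\kappa'$.

*(ii)* Push $m$ forward by $\rho\mapsto t\rho$ and divide by $t$. This multiplies $m_k$ by $t^{k-1}$ and $\|m\|$ by $1/t$. By monotonicity,
$$
\kappa(\epsilon,b)\le\kappa(\epsilon,tb)\le\kappa(t^2\epsilon,tb)\le\kappa(\epsilon,b)/t,
$$
which also gives continuity in $b$.

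*(iii)* In each case we give a feasible measure and a polynomial with the same value.

- For $\epsilon\ge b^2$, take mass $1/b$ at $b$, and $q(c)=c/b$.
- For $b^2/4\le\epsilon\le b^2$, take mass $1/\rho$ at $\rho=\sqrt\epsilon$, and
$$
q(c)=\tfrac32(c/\rho)-\tfrac12(c/\rho)^3.\tag{A10}
$$
This polynomial is bounded by one in absolute value for $|c|\le2\rho$.
- For $b=1$ and $1/7\le\epsilon\le1/4$, take mass $8(1-\epsilon)/3$ at $1/2$, mass $-(1-4\epsilon)/3$ at $1$, and $q(c)=3c-4c^3$. The moments $m_3,m_5,\dots$ decrease from $\epsilon$ to $-(1-4\epsilon)/3\ge-\epsilon$.

*(iv)* For the upper bound we adapt the interpolation formula behind Bernstein's inequality (Boas, 1954). For $\Lambda>0$, let $m$ put mass $8\Lambda(-1)^j/\{\pi^2(2j+1)^2\}$ at $\tanh\{(2j+1)\pi/(2\Lambda)\}$, for $j=0,1,\dots$. Then $\|m\|=\Lambda$.

For odd $k$, the residues of $\tanh^k(w)/\{w^2\cos(\Lambda w)\}$ in the strip $|\operatorname{Im}w|\le\pi/4$ sum to $1\{k=1\}-m_k$. In the strip $|\tanh w|\le1$, and on its boundary $|\cos(\Lambda w)|\ge\sinh(\pi\Lambda/4)$. Integrate over rectangles with vertical sides at $\operatorname{Re}w=\pm j\pi/\Lambda$, and let $j\to\infty$. We obtain
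$$
|m_k-1\{k=1\}|\le\beta,\qquad\beta=\frac4{\pi\sinh(\pi\Lambda/4)}.
$$
Dividing $m$ by $m_1$ shows that $\kappa(\beta/(1-\beta),1)\le\Lambda/(1-\beta)$ for large $\Lambda$. This is the upper bound.

For the lower bound, fix $t<1$ and take $q(c)=\sin\{\Lambda\operatorname{artanh}(tc)\}$. On the complex disc $|c|<1/t$ we have $|q|\le e^{\pi\Lambda/4}$, so $|q_k|\le t^ke^{\pi\Lambda/4}$. With $\Lambda=(4/\pi)\log(1/\epsilon)$, the first inequality in (i) gives $\kappa(\epsilon,1)\ge t\Lambda-1/(1-t)$. Let $\epsilon\downarrow0$ and then $t\uparrow1$. ∎

### A.4 An inequality for all schemes

Put $\epsilon=\sqrt{L-1}$ and $c_i=\langle X_i,Z\rangle/p$.

**Lemma 1.** *Assume Condition 1, $p\to\infty$ and $a=o(p)$. Fix $\eta\in(0,1)$, $C_0>0$ and an odd polynomial $q$. There is a set $\mathcal B$ of units, determined by $(X,S)$, on which $|c_i|\le\min\{2,(1+\eta)^3b_n\}$, such that*
$$
q_1-\epsilon\sum_{k\ge3}|q_k|\ \le\ n^{-1/2}E\sum_{i\in\mathcal B}D_i\,q(c_i)+o_P(1).
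$$
*The bound is uniform over acceptable schemes with $L_n\le L$ and $K\le C_0\sqrt n$. If $q$ is linear, the restriction on $K$ is not needed.*

*Proof.* Fix an odd $k$. For a set $I$ of $k$ coordinates, define
$$
X_{iI}=\prod_{j\in I}X_{ij},\qquad\zeta_I=\prod_{j\in I}Z_j,\qquad G_I=n^{-1/2}\sum_iS_iX_{iI},\qquad G_I'=n^{-1/2}\sum_iT_iX_{iI}.
$$
Give such arrays the inner product $\langle U,V\rangle_k=\binom pk^{-1}\sum_IE(U_IV_I)$, with norm $\|\cdot\|_k$.

**Step 1: second moments.** We have $E_XE\zeta_I^4=3^k$ and $E_XEG_I^4\le3^k$. For one fixed $I$ with $k\ge3$, the finite population central limit theorem (Li and Ding, 2017) applies to almost every sequence of covariates. It shows that $((Z_j)_{j\in I},G_I)$ converges to $N(0,I_{k+1})$.

The fourth-moment bounds then give $E\zeta_I^2\to1$, $EG_I^2\to1$ and $E(\zeta_IG_I)\to0$, in $L^1$ with respect to $X$. The distributions of these quantities do not depend on $I$. Averaging over $I$, we get
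$$
\|\zeta\|_k=1+o_P(1),\qquad\|G\|_k=1+o_P(1),\qquad\langle\zeta,G\rangle_k=o_P(1)\qquad(k\ge3).\tag{A11}
$$
The constraint $L_n\le L$ gives $\|G'\|_k^2\le L+o_P(1)$.

For $k=1$, we have $E|Z|^2=\operatorname{tr}\widehat\Sigma=p\{1+o_P(1)\}$ and $|Z(T)|^2\le\|\widehat\Sigma\|a=o_P(p)$. Hence
$$
\langle\zeta,G-G'\rangle_1=1+o_P(1).\tag{A12}
$$

**Step 2: truncation.** Let $\mathcal A=\{i:|X_i|^2\le(1+\eta)p\}$. Let $U$ be $\zeta$ or $G$, and let $\mathcal F$ be an event of probability $1-o_P(1)$. Then
$$
\langle U,G-G'\rangle_k=E\Big[1_{\mathcal F}\,n^{-1/2}\sum_{i\in\mathcal A}D_i\binom pk^{-1}\sum_IU_IX_{iI}\Big]+o_P(1).\tag{A13}
$$
Indeed, the contribution of $\mathcal F^c$ is at most $\|U1_{\mathcal F^c}\|_k\|G-G'\|_k$, which is $o_P(1)$ by the fourth-moment bounds. By (A1), the units outside $\mathcal A$ contribute at most
$$
\|U\|_k(\sqrt2+\sqrt L)\Big\{\binom pk^{-1}\sum_I\frac1n\sum_{i\notin\mathcal A}X_{iI}^2\Big\}^{1/2}.
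$$
The expression in braces has $E_X$-mean $E_X[X_{1I}^21\{|X_1|^2>(1+\eta)p\}]$, which tends to zero.

**Step 3: few switches cannot remove the nonlinear imbalances.** Let $k\ge3$. The Gram matrix $(n^{-1}\sum_iX_{iI}X_{iI'})_{I,I'}$ has expected squared Frobenius distance at most $3^kp^{2k}/n\to0$ from the identity. We may therefore assume that its norm is at most 2.

Consider the symmetric $k$-linear form associated with the polynomial $x\mapsto\sum_IG_I\prod_{j\in I}x_j$. At any $k$ unit vectors its value is $\sum_Iw_IG_I$ with $\sum_Iw_I^2\le1$. By (A2), this value is sub-Gaussian with variance proxy 4. The norm of the form is at most twice its maximum over a $1/(2k)$-net of the sphere in each argument, and such a net can be chosen with at most $(5k)^p$ points.

A union bound shows that the norm is at most $C_k\sqrt p$ on an event $\mathcal F$ of probability at least $1-e^{-p}$. On this event,
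$$
\binom pk^{-1}\Big|\sum_IG_IX_{iI}\Big|=O(p^{(1-k)/2})\quad\text{for all }i\in\mathcal A.
$$
Since $K\le C_0\sqrt n$, (A13) gives $\langle G,G-G'\rangle_k=o_P(1)$. That is, $\langle G,G'\rangle_k=1+o_P(1)$.

By (A11) and Bessel's inequality,
$$
\langle G,G'\rangle_k^2+\langle\zeta,G'\rangle_k^2\le L+o_P(1).
$$
Consequently,
$$
|\langle\zeta,G-G'\rangle_k|\le\epsilon+o_P(1)\qquad(k\ge3).\tag{A14}
$$

**Step 4: the test function.** Now let $\mathcal F=\{|Z|^2\le(1+\eta)p,\ \max_jZ_j^2\le4\log p\}$. Unconditionally $Z\sim\nu$, so $P(\mathcal F)=1-o_P(1)$.

On $\mathcal F$, for $i\in\mathcal A$, the numbers $w_j=Z_jX_{ij}$ satisfy $\sum_j|w_j|\le2p$ and $\sum_jw_j^2\le8p\log p$. For $k\ge3$, the terms with a repeated index in the expansion of $(\sum_jw_j)^k$ contribute at most $\binom k2(\sum_jw_j^2)(\sum_j|w_j|)^{k-2}$ in absolute value. Therefore
$$
\binom pk^{-1}\sum_I\zeta_IX_{iI}=c_i^k+O(p^{-1}\log p),
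$$
with no error when $k=1$. Multiply (A13), with $U=\zeta$, by $q_k$ and sum over $k$. By (A12) and (A14),
$$
q_1-\epsilon\sum_{k\ge3}|q_k|\le E\Big[1_{\mathcal F}\,n^{-1/2}\sum_{i\in\mathcal A}D_iq(c_i)\Big]+o_P(1).\tag{A15}
$$
For linear $q$, this derivation uses neither Step 3 nor the bound on $K$.

**Step 5: strongly aligned units are scarce.** Given $S$, the Gaussian vector $Z-S_iX_i/\sqrt n$ is independent of $X_i$. Let $\vartheta_i$ be the angle between them. Then $\sin^2\vartheta_i$ has the $\mathrm{Beta}((p-1)/2,1/2)$ distribution, which is stochastically larger than $\mathrm{Beta}((p-1)/2,1)$. So $|\cos\vartheta_i|>x$ has probability at most $(1-x^2)^{(p-1)/2}$ for $0\le x\le1$.

Call $i$ exceptional if $|\cos\vartheta_i|>(1+\eta)b_n$. By Bernoulli's inequality, this has unconditional probability at most
$$
n^{-(1+\eta)^2(p-1)/(2p)}\le n^{-(1+\eta)/2}
$$
for large $p$. The expected number of exceptional units is thus $o_P(\sqrt n)$. Since $|c_i|\le2$ for $i\in\mathcal A$ on $\mathcal F$, they contribute $o_P(1)$ to (A15).

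Let $\mathcal B$ consist of the nonexceptional units of $\mathcal A$ on $\mathcal F$, and let it be empty otherwise. For $i\in\mathcal B$ and large $n$,
$$
|c_i|\le(1+\eta)n^{-1/2}+(1+\eta)^2(1+n^{-1/2})b_n\le(1+\eta)^3b_n,
$$
because $b_n\ge n^{-o(1)}$. This proves the lemma. ∎

### A.5 Proof of Theorem 2

*Upper bound.* Take an optimal measure for $\kappa(\epsilon,b_n)$, and rescale it by $t\in(1/2,1)$ as in the proof of Proposition 2(ii). The new measure is supported on $[0,tb_n]$, and its higher odd moments are at most $t^2\epsilon$ in absolute value. Its norm is
$$
\kappa(\epsilon,b_n)/t\le\max(b_n^{-1},\epsilon^{-1/2})/t=n^{o(1)}.
$$
Theorem 1(ii) gives an acceptable scheme with $L_n\le1+t^4\epsilon^2+o_P(1)$, which is below $L$ with probability tending to one. Its cost is at most $\{1+o_P(1)\}\kappa(\epsilon,b_n)\sqrt n/(4t)$. Let $t\uparrow1$.

*Lower bound.* It suffices to consider subsequences along which $b_n\to b\in[0,1]$. The sum on the right side of Lemma 1 satisfies
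$$
n^{-1/2}E\sum_{i\in\mathcal B}D_iq(c_i)\le\frac{4K}{\sqrt n}\ \max_{|c|\le(1+\eta)^3b_n}|q(c)|.
$$

If $b=0$, take $q(c)=c$ and let $\eta\downarrow0$. This gives $4K/\sqrt n\ge\{1-o_P(1)\}/b_n$, and $1/b_n=\kappa(\epsilon,b_n)$ for large $n$.

If $b>0$, then $\kappa(\epsilon,b_n)\to\kappa(\epsilon,b)$, so we need only consider schemes with $K\le\kappa(\epsilon,b)\sqrt n$. Take any odd polynomial with $|q|\le1$ on $[-b,b]$, and let $\eta\downarrow0$. This gives
$$
4K/\sqrt n\ge q_1-\epsilon\sum_{k\ge3}|q_k|-o_P(1).
$$
Proposition 2(i) completes the proof. ∎

### A.6 Proof of Theorem 3

We may assume that $K\le\epsilon^{-1/2}\sqrt n$. Apply Lemma 1 to the polynomial (A10) with $\rho=\sqrt\epsilon$, for which $q_1-\epsilon|q_3|=\epsilon^{-1/2}$.

This polynomial is odd, and $q(c)\le1$ for all $c\ge0$. Hence $D_iq(c_i)\le|D_i|$ unless unit $i$ is moved against the balance. In that case $D_iq(c_i)\le2\max_{|c|\le2}|q(c)|$ for $i\in\mathcal B$. Therefore
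$$
\epsilon^{-1/2}\le\frac{4K+2K^-\max_{|c|\le2}|q(c)|}{\sqrt n}+o_P(1),
$$
which is the first assertion.

The second assertion follows from the first and Corollary 1(i), once we show that $\kappa(\epsilon,1)<\epsilon^{-1/2}$ for $\epsilon<1/4$. On $[1/7,1/4)$ this holds because $3-4\epsilon$ is the tangent at $1/4$ to the strictly convex function $\epsilon^{-1/2}$. For $\epsilon=t^2/7$ with $t<1$, Proposition 2(ii) gives
$$
\kappa(\epsilon,1)\le\frac{\kappa(1/7,1)}t=\frac{17}{7t}<\frac{\sqrt7}t=\epsilon^{-1/2}.\qquad∎
$$
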